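\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\UU}{\mathbf{U}}

\title{The efficiency of conformal e-testing\\and conformal testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Conformal testing and conformal e-testing are two methods of testing exchangeability online.
  We determine how much they lose, as compared with the best of all tests,
  when the observations are independent
  and their distribution drifts in an arbitrary way on an arbitrary space.
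  Conformal e-testing has asymptotic efficiency 1 against every drift,
  even when it is made to satisfy Ville's inequality.
  Conformal testing does not:
  if the available log evidence grows as $n^{\beta}$, its worst-case efficiency is exactly $\beta$.
  This loss is only a delay.
  With an infinite horizon and a standard Borel observation space,
  conformal testing is as powerful as any valid test
  against every drift and, more generally, every ergodic alternative.
\end{abstract}

\section{Introduction}

There are two conformal ways of testing a stream of observations for exchangeability.
The older one, conformal testing \cite{VNG:2003},
turns the observations into p-values and gambles against their uniformity.
The newer one, conformal e-testing,
was proposed by Vovk, Nouretdinov, and Gammerman \cite{VNG:e-testing};
it dispenses with p-values and multiplies normalized nonconformity scores.
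Both methods restrict the tester,
who may only compare each new observation with the multiset of those seen so far.
The basic question about them is how much evidence this restriction throws away,
and whether one of them throws away more than the other.

The known answers are partial.
For binary observations and a finite horizon $N$,
both methods match an arbitrary test to within a factor of about $N$
(\cite{Vovk:2021} and \cite[Proposition~4]{VNG:e-testing}).
For a single changepoint $N_0$,
both keep pace with the likelihood ratio for about $\sqrt{N_0}$ steps,
assuming bounded likelihood ratios \cite[Proposition~8]{VNG:e-testing}
or Bernoulli observations \cite[Theorem~5]{VNG:CUSUM};
the latter paper asks whether a general efficiency result
lies behind the similar behaviour of the two methods in experiments.
Optimal conformal martingales for change detection are studied in \cite{Bhattacharyya/Ramdas:2026},
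and changes to which a given nonconformity measure is blind are exhibited in \cite{Szabadvary:2026}.

In this paper we answer the question for all alternatives with independent observations,
which we call \emph{drifts}.
We make no assumptions about how the distribution changes
and no assumptions about moments, bounded likelihood ratios, or absolute continuity.
As in the Burnaev--Wasserman programme \cite[Sect.~2.5]{book},
the alternative is used for designing a test, but the validity of the test does not depend on it.

After giving definitions in Sect.~\ref{sec:definitions},
in Sect.~\ref{sec:drift} we identify the largest expected log evidence $I_n$
that any valid test can extract from $n$ observations.
In Sect.~\ref{sec:e} we construct a simple conformal e-pseudomartingale
that extracts all of it except for at most $(1+o(1))I_n/\ln I_n$.
This bound, including the constant, cannot be improved by any exchangeability test.
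For a single changepoint the loss never exceeds the information contained in one observation.
In Sect.~\ref{sec:p} we show that, when $I_n=n^{\beta+o(1)}$,
conformal testing can always extract a fraction $\beta$ of $I_n$, and in general no more.
In Sect.~\ref{sec:infinite} we show that with an infinite horizon conformal testing loses nothing at all,
and we deduce a Kakutani-type dichotomy: both methods detect every detectable drift.
Section~\ref{sec:conclusion} summarizes the comparison.

Some earlier work outside conformal prediction is close to ours.
The benchmark of Sect.~\ref{sec:drift} is known in two-sample and $k$-sample testing
\cite{Turner/etal:2024,Hao/etal:2024}.
The permanent inequality of Bristiel and Caputo \cite{Bristiel/Caputo:2024},
which sharpens that of Carlen, Lieb, and Loss \cite{Carlen/etal:2006},
implies that this benchmark raised to the power $\ln n!/(n\ln n)$ is valid under exchangeability.
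So first-order optimality of \emph{some} exchangeability test follows from their work
(see also \cite{Han/Niles-Weed:2024}).
What is new in Sect.~\ref{sec:e} is that a fast conformal e-predictor achieves it at all horizons,
and satisfies an additive bound on each data sequence.
For fixed pairs of distributions, the full efficiency of ranks
in the two-sample problem is due to H\'ajek \cite{Hajek:1974};
this is a relative of the case $\beta=1$ in Sect.~\ref{sec:p}.

\section{Conformal testing and conformal e-testing}
\label{sec:definitions}

The observations $Z_1,Z_2,\dots$ take values in a measurable space $\ZZ$.
A nonnegative function of $Z_1,\dots,Z_n$, and perhaps of independent random numbers,
is an \emph{IID e-variable} if its expectation is at most 1 whenever $Z_1,\dots,Z_n$ are IID.
It is an \emph{exchangeability e-variable} if this is true whenever they are exchangeable,
which is a stronger requirement.

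A \emph{nonconformity measure} is a measurable map
that sends each finite sequence $(z_1,\dots,z_n)$ to a sequence of real \emph{scores} $(\alpha_1,\dots,\alpha_n)$
and commutes with permutations.
Applied to $Z_1,\dots,Z_n$, it gives the \emph{conformal p-value}
\[
  p_n
  :=
  \frac{\#\{i\le n:\alpha_i>\alpha_n\}+\tau_n\#\{i\le n:\alpha_i=\alpha_n\}}{n},
\]
where $\tau_1,\tau_2,\dots$ are independent random numbers
with the uniform distribution $\UU$ on $[0,1]$.
Under exchangeability the $p_n$ are independent and distributed as $\UU$ \cite[Theorem~11.1]{book}.
A \emph{conformal test martingale} is a process $M_n=F_n(p_1,\dots,p_n)$,
where $F_0=1$, $F_n\ge0$, and integrating $F_n$ over its last argument gives $F_{n-1}$.
Under exchangeability it satisfies Ville's inequality, $\P(\sup_n M_n\ge c)\le1/c$.

If the scores are nonnegative and their average never exceeds 1,
the last score $E_n:=\alpha_n$ is a \emph{conformal e-value},
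and $S_n:=E_1\cdots E_n$ is a \emph{conformal e-pseudomartingale}.
Each $S_n$ is an exchangeability e-variable \cite[Proposition~3]{VNG:e-testing},
but Ville's inequality may fail for $S$ \cite[Proposition~2]{VNG:e-testing}.

\section{Drift and the evidence it provides}
\label{sec:drift}

A \emph{drift} is a product measure $\QQ=Q_1\times Q_2\times\cdots$ on $\ZZ^{\infty}$.
From now on $\P$ and $\E$ refer to observations generated from $\QQ$, unless stated otherwise.
Let $q_n$ be the density of $Q_n$ with respect to a common dominating measure $\mu$,
and let $\bar Q_n:=(Q_1+\dots+Q_n)/n$, with density $\bar q_n$.
Set
\[
  B_n:=\prod_{i=1}^n\frac{q_i(Z_i)}{\bar q_n(Z_i)},
  \qquad
  I_n:=\E\ln B_n=\sum_{i=1}^n\KL(Q_i,\bar Q_n),
\]
where $\KL$ is the Kullback--Leibler divergence.
In ratios of densities and of scores, $0/0:=1$.

\begin{proposition}\label{prop:benchmark}
  $B_n$ is an IID e-variable.
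  Every IID e-variable $E$ based on $n$ observations
  satisfies $\E(E/B_n)\le1$ and $\E\ln E\le I_n$.
\end{proposition}

\begin{proof}
  The argument is that of \cite{Turner/etal:2024}.
  Under $P^n$ the expectation of $B_n$ is the product of the $n$ numbers $\int(q_i/\bar q_n)\dd P$,
  whose arithmetic mean is 1.
  Next, $\E(E/B_n)$ does not exceed the expectation of $E$ under $\bar Q_n^n$.
  The last statement follows by Jensen's inequality.
\end{proof}

Therefore, when $I_n\to\infty$, we define the \emph{efficiency} of a sequence $X_n$ of e-variables as
\[
  \liminf_{n\to\infty}\frac{\E\ln X_n}{I_n}.
\]
Since $Q_i\le n\bar Q_n$ for $i\le n$, we have $I_n\le n\ln n$.
We will also use the standard identity
\begin{equation}\label{eq:compensation}
  \sum_{i=1}^n\KL(Q_i,P)=I_n+n\,\KL(\bar Q_n,P).
\end{equation}
Applying it with $n-1$ in place of $n$ and $P:=\bar Q_n$ gives
\begin{equation}\label{eq:increment}
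  I_n-I_{n-1}=K_n+K'_n,
\end{equation}
where $K_n:=\KL(Q_n,\bar Q_n)$ and $K'_n:=(n-1)\KL(\bar Q_{n-1},\bar Q_n)$.
Here $0\le K_n\le\ln n$ and $0\le K'_n\le(n-1)\ln\frac{n}{n-1}\le1$;
also $I_1=K_1=0$.

\section{Conformal e-testing: efficiency}
\label{sec:e}

We begin by noticing that, if computation is free,
the conformal form is no restriction at all.

\begin{proposition}\label{prop:permanent}
  For every drift there is a conformal e-pseudomartingale $S^{\circ}$ such that
  $\E\ln E\le\E\ln S^{\circ}_n$
  for all $n$ and all exchangeability e-variables $E$ based on $n$ observations.
\end{proposition}

\begin{proof}
  Let $D_n(z_1,\dots,z_n)$ be the permanent of the matrix $(q_i(z_j))_{i,j\le n}$, with $D_0:=1$.
  Use the scores
  \[
    \alpha_j:=\frac{n\,q_n(z_j)\,D_{n-1}(z_1,\dots,z_{j-1},z_{j+1},\dots,z_n)}{D_n(z_1,\dots,z_n)}
  \]
  (these are $n$ times the weights of weighted conformal prediction \cite{Tibshirani/etal:2019}).
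  Expanding $D_n$ along its last row shows that their average is 1.
  The product of the conformal e-values telescopes, almost surely, to
  $S^{\circ}_n=q_1(Z_1)\cdots q_n(Z_n)/(D_n/n!)$.
  As $D_n/n!$ is the density of an exchangeable probability measure, $\E(E/S^{\circ}_n)\le1$,
  and it remains to apply Jensen's inequality.
\end{proof}

Permanents are hard to compute,
and Proposition~\ref{prop:permanent} does not say how large $S^{\circ}_n$ is.
Our main construction is much simpler.
Set
\begin{equation}\label{eq:S}
  L_n:=\frac{q_n}{\bar q_n},
  \qquad
  E_n:=\frac{L_n(Z_n)}{\frac1n\sum_{i=1}^n L_n(Z_i)},
  \qquad
  S_n:=E_1\cdots E_n.
\end{equation}
This is a conformal e-pseudomartingale.
It needs no horizon, and step $n$ takes $O(n)$ evaluations of densities.
It differs from the normalized likelihood ratio of \cite{VNG:e-testing}
in comparing the current distribution with the running average $\bar Q_n$
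rather than with the initial distribution.
Notice that $0\le L_n\le n$.

\begin{theorem}\label{thm:e}
  For every drift and every $n$, the process \eqref{eq:S} has the following properties.
  \begin{enumerate}
  \item[(a)]
    On every data sequence with $q_i(z_i)>0$ for all $i\le n$,
    \[
      \ln S_n\ge\ln B_n-\sum_{i=2}^n\frac{L_i(z_i)-1}{i-1}-0.58.
    \]
  \item[(b)]
    For every $m>1$,
    \[
      \E\ln S_n\ge K_1+\dots+K_n\ge\left(1-\frac{1}{\ln m}\right)I_n-m.
    \]
    This remains true for arbitrarily dependent observations with marginals $Q_1,Q_2,\dots$.
  \item[(c)]
    For every $m\ge e^2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
    \[
      \ln S_n\ge\left(1-\frac{13}{\ln m}\right)\ln B_n-m-26\ln\frac1\delta.
    \]
  \end{enumerate}
\end{theorem}

We will use the function $\phi(x):=x\ln x-x+1$.
The ratio
$\phi(x)/(x-1)^2=\int_0^1\frac{1-s}{1+s(x-1)}\dd s$
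is decreasing and equals 1 at $x=0$.
Hence $\phi(x)\le(x-1)^2$ and, for $i\ge2$,
\begin{equation}\label{eq:chi}
  \frac{(x-1)^2}{i-1}\le\frac{i-1}{\phi(i)}\,\phi(x),
  \qquad
  x\in[0,i].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:e}]
  (a) We have $S_1=B_1=1$.
  Fix $i\ge2$ and write $\ell_j:=L_i(z_j)$.
  Since $\bar q_{i-1}/\bar q_i=(i-L_i)/(i-1)$,
  \[
    \frac{B_i/B_{i-1}}{E_i}
    =
    \frac{\ell_1+\dots+\ell_i}{i}\prod_{j=1}^{i-1}\frac{i-\ell_j}{i-1}.
  \]
  The $i$ nonnegative numbers $\ell_1+\dots+\ell_i,\ i-\ell_1,\dots,i-\ell_{i-1}$
  have sum $i(i-1)+\ell_i$, which does not involve the past observations.
  By the inequality between the geometric and arithmetic means,
  the right-hand side is at most $\frac{i-1}{i}\bigl(1+\frac{\ell_i}{i(i-1)}\bigr)^i$.
  So its logarithm is at most
  \[
    \frac{\ell_i-1}{i-1}+\left(\frac{1}{i-1}-\ln\frac{i}{i-1}\right).
  \]
  The terms in parentheses are positive,
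  and their sum over $i\ge2$ is Euler's constant, which is less than $0.58$.
  (Row-by-row estimates in this spirit are used for bounding permanents; cf.\ \cite{Huber:2006}.)

  (b) The denominator of $E_i$ has expectation $\int L_i\dd\bar Q_i=1$,
  whatever the dependence between the observations.
  By Jensen's inequality, $\E\ln E_i\ge\E\ln L_i(Z_i)=K_i$.
  For $i\ge2$, using $\phi(x)\le(x-1)^2$ and \eqref{eq:chi},
  \[
    K'_i
    =
    (i-1)\int\phi\left(\frac{i-L_i}{i-1}\right)\dd\bar Q_i
    \le
    \int\frac{(L_i-1)^2}{i-1}\dd\bar Q_i
    \le
    \frac{i-1}{\phi(i)}K_i.
  \]
  As $\phi(i)+i-1=i\ln i$, this implies $K'_i\le(K_i+K'_i)/\ln i$.
  Use this bound for $i>m$, use $K'_i\le1$ for $i\le m$, and sum \eqref{eq:increment}.

  Part (c) is proved in Appendix~\ref{app:e}.
\end{proof}

Taking $m:=I_n/\ln^2I_n$ in (b), we obtain
\begin{equation}\label{eq:loss}
  I_n-\E\ln S_n\le(1+o(1))\frac{I_n}{\ln I_n}
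\end{equation}
as $I_n\to\infty$, uniformly over the observation spaces, drifts, and horizons.
In particular, $S$ has efficiency 1, however slowly $I_n$ grows.
The bound \eqref{eq:loss} is sharp.
If the $Q_i$ are mutually singular, then $I_n=n\ln n$,
whereas a non-randomized exchangeability e-variable never exceeds $n!$
(and averaging out the random numbers can only increase the expected logarithm).
The difference $n\ln n-\ln n!$ is asymptotic to $I_n/\ln I_n$.

For piecewise constant drifts the loss is far smaller:
each changepoint costs at most one observation.

\begin{corollary}\label{cor:changepoints}
  For every drift and every $n$,
  \[
    I_n-\E\ln S_n
    \le
    \sum_{2\le i\le n:\;Q_i\ne Q_{i-1}}
    \min\left\{\KL(Q_i,\bar Q_{i-1}),\,1+\ln i\right\}.
  \]
\end{corollary}

\begin{proof}
  By \eqref{eq:increment}, $I_i-I_{i-1}\le1+\ln i$.
  By \eqref{eq:compensation} with $n:=i$ and $P:=\bar Q_{i-1}$,
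  we also have $I_i-I_{i-1}\le\KL(Q_i,\bar Q_{i-1})$,
  and this equals $K_{i-1}$ when $Q_i=Q_{i-1}$.
  Sum over $i$ and apply Theorem~\ref{thm:e}(b).
\end{proof}

Suppose, for example, that $N_0$ observations from $P_0$ are followed by observations from $P_1$.
Then, for $n\ge N_0$,
\[
  I_n=N_0\,\KL(P_0,\bar Q_n)+(n-N_0)\,\KL(P_1,\bar Q_n).
\]
This curve describes the unavoidable part of the ``decay'' discussed in \cite[Sect.~6]{VNG:e-testing},
and $\E\ln S_n$ stays within $\KL(P_1,P_0)$ of it forever.
For the Bernoulli example of that paper, with parameters $0.5$ and $0.6$,
the gap is below $0.021$.
Our $S$ depends on $N_0$;
if $N_0$ is unknown, averaging over its values costs a further $\ln(N_0(N_0+1))$.

To make the comparison with conformal testing fair, we should restore Ville's inequality.
The standard device of adding e-variables with summable weights suffices,
provided we measure time by $I_n$.
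Set $n_j:=\min\{n\ge1:I_n\ge j-1\}$ and
\begin{equation}\label{eq:T}
  T_n:=\sum_{j\ge1:\;n_j\le n}\frac{S_{n_j}}{j(j+1)}.
\end{equation}

\begin{corollary}\label{cor:Ville}
  Under exchangeability, $T$ satisfies Ville's inequality.
  Under the drift, if $I_n\to\infty$, it satisfies \eqref{eq:loss} in place of $S$
  and so has efficiency 1.
\end{corollary}

\begin{proof}
  The process $T$ is increasing, and under exchangeability its limit has expectation at most 1.
  So Ville's inequality follows from Markov's.
  For $j:=\lfloor I_n\rfloor+1$ we have $n_j\le n$, $I_n-1\le I_{n_j}\le I_n$, and
  $\ln T_n\ge\ln S_{n_j}-2\ln(I_n+2)$.
\end{proof}

Averages of processes \eqref{eq:T} are again increasing with expectation at most 1.
Therefore, for any countable family of drifts with $I_n\to\infty$,
a single process satisfies Ville's inequality and has efficiency 1 against all of them.

\section{Conformal testing: efficiency}
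\label{sec:p}

The natural conformal test martingale for a drift uses the same scores,
$\alpha_i:=L_n(Z_i)$ at step $n$.
Let $g_n$ be the density of the resulting p-value $p_n$ under the drift, and set
\begin{equation}\label{eq:M}
  M_n:=g_1(p_1)\cdots g_n(p_n).
\end{equation}
Then $\E\ln M_n=J_1+\dots+J_n$, where $J_n:=\int_0^1\phi(g_n(u))\dd u\ge0$.

\begin{theorem}\label{thm:p}
  \begin{enumerate}
  \item[(a)]
    For every drift with $I_n\to\infty$, the efficiency of \eqref{eq:M} is at least
    $\liminf_{n}\ln I_n/\ln n$.
  \item[(b)]
    For every $\beta\in(0,1)$ there is a drift on a countable space such that
    $\ln I_n/\ln n\to\beta$ and
    \[
      \sup_{M'}\frac{\E\ln M'_n}{I_n}\to\beta,
    \]
    where $M'$ ranges over the conformal test martingales based on all nonconformity measures.
  \end{enumerate}
\end{theorem}

Part (a) rests on the following bound on the information lost
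when a score is replaced by its rank.
Its proof is given in Appendix~\ref{app:p}.

\begin{lemma}\label{lem:ranks}
  For any $b\in(0,1)$ and $\epsilon\in(0,b)$ there are $C$ and $n_0$ such that,
  for all drifts and all $n\ge n_0$,
  \[
    J_n\ge(b-\epsilon)K_n-Cn^{b-1}\ln n.
  \]
  If $L_n\le\ell$, then also $J_n\ge(1-\epsilon)K_n-C'/n$,
  where $C'$ depends only on $b$, $\epsilon$, and $\ell$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:p}]
  (a) Since $J_n\ge0$, we may assume that the lower limit is positive; it is at most 1.
  Let $b>0$ be smaller than it, so that $n^b\ln n=o(I_n)$.
  By Lemma~\ref{lem:ranks} and Theorem~\ref{thm:e}(b),
  \[
    \E\ln M_n\ge(b-\epsilon)(K_1+\dots+K_n)-O(n^b\ln n)\ge(b-\epsilon-o(1))I_n.
  \]

  (b) Let $\ZZ:=\{0,1,2,\dots\}$.
  Let $Z_n=n$ with probability $\epsilon_n:=\frac12n^{\beta-1}$ and $Z_n=0$ otherwise.
  Set $m_n:=\epsilon_1+\dots+\epsilon_n\sim n^{\beta}/(2\beta)$.
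  The non-zero symbols contribute $m_n\ln n$ to $I_n$.
  The contribution of the symbol 0 is nonnegative by the log-sum inequality
  and is at most $(n-m_n)\ln\frac{n}{n-m_n}\le m_n$.
  So $I_n\sim m_n\ln n$.

  Fix any nonconformity measure and $i\ge2$,
  and condition on the observations and random numbers preceding step $i$.
  Let $k$ of those observations be non-zero, and put $c:=i/(i-k)$.
  If $Z_i=0$, the $i-k$ zeros receive equal scores, and so $p_i$ has a density $h_0\le c$.
  If $Z_i=i$, it has a density $h_1\le i$.
  The conditional density $h:=(1-\epsilon_i)h_0+\epsilon_ih_1$ of $p_i$
  is at most $c(1+\epsilon_ih_1/c)$.
  Therefore,
  \[
    \int h\ln h
    \le
    \ln c+\int h_0\frac{\epsilon_ih_1}{c}+\epsilon_i\ln(1+i\epsilon_i)
    \le
    \frac{k}{i-k}+\epsilon_i+\epsilon_i\ln(1+i^{\beta}).
  \]
  Given that a particular $Z_j$, $j<i$, is non-zero,
  $i-k$ stochastically dominates $1+\mathrm{Bin}(i-2,\frac12)$,
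  whose reciprocal has mean at most $2/(i-1)$.
  Hence $\E\frac{k}{i-k}\le2m_i/(i-1)=O(\epsilon_i)$.

  Now $\E\ln M'_n$ is at most the divergence of the distribution of $(p_1,\dots,p_n)$ from $\UU^n$.
  Since $p_1$ is uniform, the chain rule and the convexity of divergence give
  \[
    \E\ln M'_n\le\beta m_n\ln n+O(m_n)=(\beta+o(1))I_n,
  \]
  uniformly in $M'$.
  The matching lower bound is part (a).
\end{proof}

The example shows the source of the loss.
When a rare observation identifies its own position, a conformal e-value gains a factor of about $n$.
Its scores see the multiset, and so the bet is made only when the rare observation is present.
A conformal test martingale has to stake in advance, and it gains only about $n\epsilon_n$.

Theorem~\ref{thm:p}(a) also shows when the two methods are equally good.
Conformal testing has efficiency 1 whenever $I_n=n^{1+o(1)}$.
By the second statement of Lemma~\ref{lem:ranks},
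the same is true when the $L_n$ are uniformly bounded and $I_n/\ln n\to\infty$.
These are general efficiency results of the kind asked for in \cite[Sect.~7]{VNG:CUSUM}.

\section{The two methods with an infinite horizon}
\label{sec:infinite}

In this section we ask how much evidence conformal testing finds eventually.
We assume that $\ZZ$ is a standard Borel space and identify it with a Borel subset of $[0,1]$.
We use one nonconformity measure, $\alpha_i:=-z_i$, for all alternatives.

Independence is no longer needed.
Call a probability measure $\QQ$ on $\ZZ^{\infty}$ \emph{ergodic}
if every event that coincides with its preimage under the shift has probability 0 or 1.
We do not require stationarity.
Every drift is ergodic by Kolmogorov's zero-one law.
Let $M^{\QQ}_n$ be the joint density of $p_1,\dots,p_n$ under $\QQ$
evaluated at the realized p-values.
(The density exists since, given the observations,
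the $p_i$ are independent and have bounded densities.)
This is a conformal test martingale, of the Bayes--Kelly type \cite[Part~III]{book}.

\begin{theorem}\label{thm:infinite}
  For every ergodic $\QQ$ there is a probability measure $P$ on $\ZZ$ such that
  \[
    \lim_{n\to\infty}M^{\QQ}_n=\frac{\mathrm{d}\QQ}{\mathrm{d}P^{\infty}}(Z_1,Z_2,\dots)
    \qquad\text{$\QQ$-a.s.},
  \]
  where the likelihood ratio is $\infty$ on the part of $\QQ$ that is singular to $P^{\infty}$.
\end{theorem}

Thus a martingale that is valid under all exchangeable distributions
ends up with the same evidence as the likelihood ratio for one simple null hypothesis.

The proof uses the Hellinger affinity $\rho(\nu,\nu'):=\int\sqrt{\mathrm{d}\nu\,\mathrm{d}\nu'}$
of finite measures.
It is increasing in each argument,
does not decrease when the same measurable map is applied to both measures,
and vanishes exactly for mutually singular measures.
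For countable products of probability measures it is multiplicative \cite{Kakutani:1948}.
The first step, recovering uniform variables from an infinite ordering,
is classical; see, e.g., \cite{Jacka/Warren:2007}.

\begin{proof}
  Attach independent uniform tags $\xi_n$ to the observations,
  and order the pairs $Y_n:=(Z_n,\xi_n)$ lexicographically.
  Let $k_n:=\#\{i\le n:Z_i=Z_n\}$,
  and let $r_n$ be the rank of $\xi_n$ among the tags of these $k_n$ observations.
  The sequential ranks of an IID continuous sequence are independent and uniform.
  So we may take $\tau_n:=(r_n-\tau'_n)/k_n$, with further independent uniform $\tau'_n$.
  Then $\lceil np_n\rceil$ is a.s.\ the rank of $Y_n$ among $Y_1,\dots,Y_n$,
  and these ranks determine the order of all the $Y_n$.
  Hence the sequence $W$ with components
  \[
    W_n:=\limsup_{N\to\infty}\frac1N\#\{j\le N:Y_j<Y_n\}
  \]
  is a.s.\ the image of $(p_1,p_2,\dots)$ under a measurable map that does not depend on $\QQ$.
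  This map preserves $\UU^{\infty}$,
  since for IID uniform observations the p-values are distributed as $\UU^{\infty}$ and $W_n=Z_n$ a.s.

  By the strong law of large numbers for the tags, $W_n=F(Y_n)$ a.s., where
  \[
    F(z,x):=\limsup_{N\to\infty}\frac1N\sum_{j=1}^N\left(1_{\{Z_j<z\}}+x1_{\{Z_j=z\}}\right),
    \qquad z,x\in[0,1].
  \]
  The function $F$ is Borel, lexicographically increasing, and continuous in $x$.
  Let us check that it is a.s.\ equal to a non-random function.
  By ergodicity, each value $F(z,x)$ is a.s.\ constant.
  By monotonicity, the values at rational points determine $F(z,\cdot)$
  for all $z$ outside a non-random countable set,
  which consists of the rationals and the points where those values jump.
  For $z$ in this countable set, use ergodicity for rational $x$ and then continuity.
  So we may treat $F$ as non-random.

  Let $C$ be the countable set of the values $F(r,0)$ for rational $r$,
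  and let $G(u):=\inf\{z:F(z,1)\ge u\}$, with $\inf\emptyset:=1$.
  If $u=F(z,x)\notin C$, then $G(u)=z$.
  Indeed, $F(z,1)\ge u$,
  while for $z'<z$ and a rational $r\in(z',z)$ we have $F(z',1)\le F(r,0)<u$.
  Replace the values of $G$ outside $\ZZ$ by a fixed point of $\ZZ$,
  and let $P$ be the image of $\UU$ under $G$.

  Let $\Pi$ be the distribution of $(p_1,p_2,\dots)$ under $\QQ$.
  Let $\nu$ be the distribution of $W$ restricted to the sequences that avoid $C$;
  these sequences have $\UU^{\infty}$-measure 1.
  Applying $G$ to each coordinate maps $\UU^{\infty}$ to $P^{\infty}$
  and maps $\nu$ to a measure not exceeding $\QQ$.
  Therefore,
  \begin{equation}\label{eq:cycle}
    \rho(\QQ,P^{\infty})
    \le
    \rho(\Pi,\UU^{\infty})
    \le
    \rho(\nu,\UU^{\infty})
    \le
    \rho(\QQ,P^{\infty}),
  \end{equation}
  where the first inequality holds because the p-values are distributed as $\UU^{\infty}$ under $P^{\infty}$.
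  So all three inequalities are equalities.

  Let $\E'$ be the expectation when the observations are generated from $(\QQ+P^{\infty})/2$.
  Set $X:=\mathrm{d}\QQ/\mathrm{d}(\QQ+P^{\infty})$ and $X':=\E'(X\mid p_1,p_2,\dots)$.
  The first equality in \eqref{eq:cycle} says that
  $\E'\sqrt{X(1-X)}=\E'\sqrt{X'(1-X')}$.
  By strict concavity, $X=X'$ a.s.
  Finally, by L\'evy's theorem,
  \[
    \frac{M^{\QQ}_n}{1+M^{\QQ}_n}=\E'(X\mid p_1,\dots,p_n)\to X
    \quad\text{a.s.},
  \]
  and so $M^{\QQ}_n\to X/(1-X)=\mathrm{d}\QQ/\mathrm{d}P^{\infty}$.
\end{proof}

It follows that no valid test, even one that sees the whole infinite sequence,
is more powerful than conformal testing.

\begin{corollary}\label{cor:power}
  Let $\QQ$ be ergodic, $\alpha\in(0,1)$,
  and let $A\subseteq\ZZ^{\infty}$ be an event whose probability is less than $\alpha$
  under every IID distribution.
  Then some conformal test martingale reaches $1/\alpha$
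  with probability at least $\QQ(A)$ under $\QQ$.
\end{corollary}

\begin{proof}
  We keep the notation of the previous proof.
  The p-value $p_1=\tau_1$ is independent of the observations and the other p-values,
  and so $X=X'$ is a.s.\ a function of $p_2,p_3,\dots$.
  Let $\psi:=\E'(1_A\mid p_2,p_3,\dots)$ and $A':=\{p_1\le\psi\}\subseteq[0,1]^{\infty}$.
  Then $\Pi(A')=2\E'(X\psi)=2\E'(X1_A)=\QQ(A)$,
  and similarly $\UU^{\infty}(A')=P^{\infty}(A)<\alpha$.
  Choose a non-empty open set $A''\supseteq A'$ with $\UU^{\infty}(A'')<\alpha$.
  The conformal test martingale $\UU^{\infty}(A''\mid p_1,\dots,p_n)/\UU^{\infty}(A'')$,
  defined by integrating over the remaining coordinates,
  eventually equals $1/\UU^{\infty}(A'')$ at every point of $A''$.
\end{proof}

For drifts we obtain a counterpart of Kakutani's dichotomy \cite{Kakutani:1948}
in which the null hypothesis is exchangeability.

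\begin{corollary}\label{cor:Kakutani}
  For a drift $\QQ$, the following are equivalent:
  \begin{enumerate}
  \item[(i)] $\prod_{n=1}^{\infty}\rho(Q_n,P)=0$ for every probability measure $P$ on $\ZZ$;
  \item[(ii)] the conformal test martingale $M^{\QQ}$ tends to infinity a.s.;
  \item[(iii)] the conformal e-pseudomartingale \eqref{eq:S} tends to infinity in probability;
  \item[(iv)] some sequence of IID e-variables tends to infinity in probability.
  \end{enumerate}
\end{corollary}

\begin{proof}
  Condition (i) says that $\QQ$ is singular to every $P^{\infty}$,
  and so it implies (ii) by Theorem~\ref{thm:infinite}.
  By Proposition~\ref{prop:benchmark}, $\E(M^{\QQ}_n/B_n)\le1$.
  Hence (ii) implies that $B_n\to\infty$ in probability,
  and Theorem~\ref{thm:e}(c) with $m:=e^{26}$ gives (iii).
  Obviously (iii) implies (iv).
  Under (iv), Markov's inequality provides events
  whose probabilities tend to 1 under $\QQ$ and to 0 under every $P^{\infty}$,
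  which gives (i).
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Against drift, the two conformal methods compare as follows.
\begin{enumerate}
\item
  On a standard Borel space they detect the same alternatives,
  namely all those that any method can detect (Corollary~\ref{cor:Kakutani}).
\item
  Conformal e-testing collects evidence at the optimal rate.
  It needs no randomization,
  and Ville's inequality can be restored at a negligible cost
  (Theorem~\ref{thm:e} and Corollary~\ref{cor:Ville}).
\item
  When the available log evidence grows as $n^{\beta}$,
  conformal testing is guaranteed only the fraction $\beta$ of the optimal rate (Theorem~\ref{thm:p}).
  It recovers the rest in the limit,
  and does so for dependent ergodic alternatives as well (Theorem~\ref{thm:infinite}).
\end{enumerate}
Our results leave several questions open:
\begin{itemize}
\item
  Theorem~\ref{thm:p} gives the efficiency of conformal testing in the worst case.
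  Is there a formula for its efficiency against each individual drift?
\item
  The process \eqref{eq:T} pays about $2\ln I_n$ for Ville's inequality.
  What is the smallest possible price?
\item
  We handle unknown drifts by averaging over a countable family.
  For which nonparametric classes of drifts is there a fast procedure of efficiency 1?
\end{itemize}

\appendix
\section{Proof for Sect.~\ref{sec:e}}
\label{app:e}

Here we prove Theorem~\ref{thm:e}(c).
Set $\eta:=1/\ln m\le1/2$ and
\[
  \phi_{\eta}(x):=\frac{(1-\eta)x+\eta-x^{1-\eta}}{\eta}.
\]
We first prove an inequality for numbers.
For $y=(y_1,\dots,y_n)\in[0,\infty)^n$ with running averages $\bar y_i$, let
\[
  \Xi(y):=\sum_{m<i\le n}\frac{(y_i-\bar y_i)^2}{(i-1)\bar y_i},
\]
where the terms with $\bar y_i=0$ are omitted, here and below.
We claim that, for every $v>0$,
\begin{equation}\label{eq:Xi}
  \Xi(y)\le4e\eta\sum_{i=1}^n v\,\phi_{\eta}(y_i/v).
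\end{equation}

The function $\Xi$ is convex and positively homogeneous, and hence subadditive.
Write $y=y'+y''$, where $y'_i:=\min(y_i,mv)$.
The $i$th term of $\Xi(y'')$ is at most $y''_i$ if $y''_i\ge\bar y''_i$,
and at most $\bar y''_i/(i-1)$ otherwise.
Since $\sum_{i\ge2}\frac{1}{i(i-1)}=1$, this gives $\Xi(y'')\le2\sum_i y''_i$.

The inequality $\ln i\ge2\frac{i-1}{i+1}$ is equivalent to $\frac{i-1}{\phi(i)}\le\frac{2}{\ln i}$.
So, by \eqref{eq:chi},
\[
  \Xi(y')
  \le
  2\eta\sum_{i=1}^n\bar y'_i\,\phi(y'_i/\bar y'_i)
  \le
  2\eta\sum_{i=1}^n v\,\phi(y'_i/v).
\]
The second inequality follows by induction in $n$
from the fact that the last sum is minimized at $v=\bar y'_n$
(the ``be the leader'' argument \cite[Lemma~3.1]{Cesa-Bianchi/Lugosi:2006}).
Altogether, $\Xi(y)\le2\eta\sum_i v\,\tilde\phi(y_i/v)$, where
\[
  \tilde\phi(x):=\phi(\min(x,m))+(x-m)^+\ln m.
\]
Both $\tilde\phi$ and $\phi_{\eta}$ are continuously differentiable on $(0,\infty)$
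and vanish at 1 together with their derivatives.
Moreover, $\tilde\phi''(x)=x^{-1}1_{\{x<m\}}$,
while $\phi''_{\eta}(x)=(1-\eta)x^{-1-\eta}$ is positive and is at least $1/(2ex)$ for $x<m$.
Hence $\tilde\phi\le2e\phi_{\eta}$, which proves \eqref{eq:Xi}.

Apply \eqref{eq:Xi} to $y_i:=q_i(z)$ and $v:=\bar q_n(z)$, and integrate over $z$.
With
\[
  \chi_i:=\int\frac{(L_i-1)^2}{i-1}\dd\bar Q_i,
  \qquad
  \Delta:=\sum_{i=1}^n\left(1-\int q_i^{1-\eta}\bar q_n^{\,\eta}\dd\mu\right),
\]
we obtain $\sum_{m<i\le n}\chi_i\le4e\Delta$.
By independence, $\E B_n^{-\eta}\le e^{-\Delta}$.

The variables $x_i:=(L_i(Z_i)-1)/(i-1)$, $i\ge2$, are independent and lie in $[-1,1]$.
They satisfy $\E x_i=\chi_i$ and $\E x_i^2\le\frac{i}{i-1}\chi_i\le2\chi_i$.
Let $\Sigma:=\sum_{m<i\le n}x_i$.
Since $e^x\le1+x+x^2$ for $|x|\le1$,
\[
  \ln\E e^{\Sigma/13}\le\left(\frac{1}{13}+\frac{2}{169}\right)4e\Delta\le\Delta.
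\]
By the Cauchy--Schwarz inequality, $\E\bigl(e^{\Sigma/26}B_n^{-\eta/2}\bigr)\le1$.
So, by Markov's inequality, with probability at least $1-\delta$,
\[
  \Sigma\le13\eta\ln B_n+26\ln\frac1\delta.
\]
It remains to apply Theorem~\ref{thm:e}(a),
in which the terms with $i\le m$ and the constant $0.58$ add up to at most $m$.

\section{Proof for Sect.~\ref{sec:p}}
\label{app:p}

Here we prove Lemma~\ref{lem:ranks}.
The plan is to represent both $K_n$ and $J_n$ as integrals over the levels $t$ of a density
and to compare the integrands.
Fix $\eta\in(0,1/4)$, and set $A:=23/\eta^2$ and $k_0:=\lceil2A/\eta\rceil$.
Fix $n>k_0$, and drop the index $n$ from $L_n$, $K_n$, $J_n$, and $g_n$.

\subsection*{Reduction to ranks}

With independent uniform $\xi_1,\dots,\xi_n$, set
\[
  U_i:=\bar Q_n\{z:L(z)>L(Z_i)\}+\xi_i\,\bar Q_n\{z:L(z)=L(Z_i)\}.
\]
Let $f:[0,1]\to[0,n]$ be the decreasing rearrangement of $L$ under $\bar Q_n$.
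If $Z_i$ were distributed as $\bar Q_n$,
then $U_i$ would be uniform and $L(Z_i)=f(U_i)$ a.s.
Therefore, the $U_i$ are independent, the average of their distributions is $\UU$,
and $U_n$ has density $f$.
In particular, the $U_i$ are a.s.\ distinct and $K=\int\phi(f)$.
Sorting the $U_i$ in increasing order sorts the scores in decreasing order,
with ties broken at random.
So, writing $F$ and $G$ for the distribution functions of $f$ and $g$,
\begin{equation}\label{eq:G}
  G(k/n)=\P(U_n<V_k)=\E F(V_k),
  \qquad k=1,\dots,n-1,
\end{equation}
where $V_k$ is the $k$th smallest of $U_1,\dots,U_{n-1}$.

We need two facts about $V_k$.
The first is
\begin{equation}\label{eq:mean}
  \E V_k\ge(k-1)/n.
\end{equation}
Indeed, $n\E V_k=\sum_{i\le n}\P(U'_i<V_k)$, where $U'_i$ is an independent copy of $U_i$.
For $i<n$, the event $U'_i<V_k$ happens
if at most $k-2$ of the $U_j$ with $j<n$, $j\ne i$, are below $U'_i$.
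This has the same probability as $U_i$ being among the $k-1$ smallest of $U_1,\dots,U_{n-1}$,
and these probabilities sum to $k-1$.

The second fact is that, for $a\in[2A/n,1-2A/n]$, $k:=\lceil na\rceil$, and $\sigma:=a(1-a)$,
\begin{equation}\label{eq:deviation}
  \E|V_k-a|\le2\eta\sigma.
\end{equation}
To see this, let $N(v):=\#\{j<n:U_j\le v\}$.
Its mean is in $[nv-1,nv]$, and its variance is at most $nv(1-v)$.
Let $x\ge\eta\sigma$; since $\sigma\ge A/n$, we have $nx\ge2$.
If $|V_k-a|>x$, then $N(a+x)$ or $N(a-x)$ deviates from its mean by at least $nx/2$.
Their variances are at most $n(\sigma+x)\le2nx/\eta$.
A sum of independent indicators with variance $s$ has fourth central moment at most $3s^2+s$,
which here is at most $4(2nx/\eta)^2$.
Hence $\P(|V_k-a|>x)\le512/(\eta nx)^2$,
and integration gives $\E|V_k-a|\le\eta\sigma+512/(\eta^3n^2\sigma)\le2\eta\sigma$.

\subsection*{Comparison level by level}

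For a probability density $h$ on $[0,1]$ and $t>0$, set
\[
  D_t(h):=\int(h-t)^+-(1-t)^+\ge0;
\]
for $t\le1$ this equals $\int(t-h)^+$.
As $\phi''(t)=1/t$, Taylor's formula gives the standard representation
$\int\phi(h)=\int_0^{\infty}D_t(h)\dd t/t$.
Thus
\begin{equation}\label{eq:difference}
  K-J=\int_0^{\infty}\bigl(D_t(f)-D_t(g)\bigr)\frac{\mathrm{d}t}{t}.
\end{equation}
Let $a_t$ be the length of the interval $\{f>t\}$.
Let $s_t:=a_t$ for $t\ge1$ and $s_t:=1-a_t$ for $t<1$.
As $\phi'=\ln$,
\begin{equation}\label{eq:layer}
  K=\int_0^{\infty}|\ln t|\,s_t\dd t.
\end{equation}
We bound the contributions to \eqref{eq:difference} of four groups of levels.
In the last three groups we only include $t\ge\sqrt{\eta}$.

\emph{Levels $t<\sqrt{\eta}$.}
Here $D_t(f)\le ts_{1/2}\le tK/\phi(1/2)\le7tK$.
The contribution is at most $7\sqrt{\eta}K$.

\emph{Levels with $a_t>1-2A/n$.}
Here $t\le1/a_t\le2$ and $D_t(f)\le t(1-a_t)$.
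The contribution is at most $4A/n$.

\emph{Levels with $2A/n\le a_t\le1-2A/n$.}
Let $a:=a_t$, and let $k$ and $\sigma$ be as in \eqref{eq:deviation}.
The function $\Psi(v):=F(v)-tv-(1-t)^+$ is concave,
with $\Psi(a)=D_t(f)$, $\Psi(0)=-(1-t)^+$, and $\Psi(1)=-(t-1)^+$.
Comparing it with its chords over $[0,a]$ and $[a,1]$ gives
\[
  \Psi(v)\ge D_t(f)-\frac{|v-a|}{\sigma}\bigl(D_t(f)+|t-1|s_t\bigr).
\]
By \eqref{eq:G} and \eqref{eq:mean},
\[
  D_t(g)\ge G(k/n)-tk/n-(1-t)^+\ge\E\Psi(V_k)-t/n.
\]
So, by \eqref{eq:deviation},
\[
  D_t(f)-D_t(g)\le2\eta D_t(f)+2\eta|t-1|s_t+t/n.
\]
We have $|t-1|/t\le|\ln t|/\sqrt{\eta}$,
and for $t\ge2$ we have $1/n\le s_t/(2A)\le s_t\ln t/A$.
By \eqref{eq:layer}, the contribution is at most
$(2\eta+2\sqrt{\eta}+1/A)K+2/n\le4\sqrt{\eta}K+2/n$.

\emph{Levels with $a_t<2A/n$.}
This is the only group in which ranks can lose a fixed fraction of the information.
Let $t_0:=\inf\{t\ge1:a_t<2A/n\}$ and $w:=\int(f-t_0)^+$.
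Then $a_{t_0}\le2A/n$ and $w\le F(a_{t_0})$.
The group contains levels $t<1$ only if $t_0=1$,
and for them $D_t(f)\le t\int(1-f)^+=tw$;
they contribute at most $w$.
For its levels $t\ge1$ we have $D_t(f)\le w$, and $D_t(f)=0$ if $t\ge n$.
So the whole group contributes at most $w(1+\ln n)$.
If $w<k_0n^{b-1}/\eta$, this is $O(n^{b-1}\ln n)$.

Suppose now that $w\ge k_0n^{b-1}/\eta$.
By independence and Markov's inequality,
\[
  G(k_0/n)\ge\P(U_n\le a_{t_0})\,\P(N(a_{t_0})<k_0)\ge(1-\eta)w.
\]
Hence $D_t(g)\ge(1-\eta)w-tk_0/n\ge(1-2\eta)w$ for all $t\in[1,n^b]$.
This has two consequences.
First, the levels of the group that lie in $[1,n^b]$ contribute at most $2\eta K\le\sqrt{\eta}K$.
Second, $J\ge(1-2\eta)wb\ln n$,
and so the remaining levels of the group contribute at most
\[
  w\bigl(1+(1-b)\ln n\bigr)\le\frac{1-b+1/\ln n}{(1-2\eta)b}\,J.
\]

Adding up the four groups, in both cases we obtain
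\[
  \bigl(1-12\sqrt{\eta}\bigr)K
  \le
  \left(1+\frac{1-b+1/\ln n}{(1-2\eta)b}\right)J+O\bigl(n^{b-1}\ln n\bigr),
\]
with an implied constant depending only on $\eta$.
The coefficient of $J$ tends to $1/b$ as $\eta\to0$ and $n\to\infty$,
which proves the first statement of the lemma.
If $L\le\ell$, then $w\le2A\ell/n$ and the last group contributes at most $w(1+\ln\ell)$.
In this case $K-J\le11\sqrt{\eta}K+O(1/n)$, which proves the second statement.

\begin{thebibliography}{99}
\bibitem{Bhattacharyya/Ramdas:2026}
Swapnaneel Bhattacharyya and Aaditya Ramdas.
\newblock Optimal distribution-free sequential change detection with conformal martingales.
\newblock arXiv:2609.27179, 2026.

\bibitem{Bristiel/Caputo:2024}
Alexandre Bristiel and Pietro Caputo.
\newblock Entropy inequalities for random walks and permutations.
\newblock {\em Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 60:54--81, 2024.

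\bibitem{Carlen/etal:2006}
Eric Carlen, Elliott~H. Lieb, and Michael Loss.
\newblock An inequality of {H}adamard type for permanents.
\newblock {\em Methods and Applications of Analysis}, 13:1--18, 2006.

\bibitem{Cesa-Bianchi/Lugosi:2006}
Nicol\`o Cesa-Bianchi and G\'abor Lugosi.
\newblock {\em Prediction, Learning, and Games}.
\newblock Cambridge University Press, Cambridge, 2006.

\bibitem{Hajek:1974}
Jaroslav H\'ajek.
\newblock Asymptotic sufficiency of the vector of ranks in the {B}ahadur sense.
\newblock {\em Annals of Statistics}, 2:75--83, 1974.

\bibitem{Szabadvary:2026}
Johan Hallberg~Szabadv\'ary.
\newblock Conformal blindness: a note on $A$-cryptic change-points.
\newblock arXiv:2601.01147, 2026.

\bibitem{Han/Niles-Weed:2024}
Yanjun Han and Jonathan Niles-Weed.
\newblock Approximate independence of permutation mixtures.
\newblock arXiv:2408.09341, 2024.

\bibitem{Hao/etal:2024}
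Yunda Hao, Peter Gr\"unwald, Tyron Lardy, Long Long, and Reuben Adams.
\newblock E-values for $k$-sample tests with exponential families.
\newblock {\em Sankhy\=a A}, 86:596--636, 2024.

\bibitem{Huber:2006}
Mark Huber.
\newblock Exact sampling from perfect matchings of dense regular bipartite graphs.
\newblock {\em Algorithmica}, 44:183--193, 2006.

\bibitem{Jacka/Warren:2007}
Saul Jacka and Jon Warren.
\newblock Random orderings of the integers and card shuffling.
\newblock {\em Stochastic Processes and their Applications}, 117:708--719, 2007.

\bibitem{Kakutani:1948}
Shizuo Kakutani.
\newblock On equivalence of infinite product measures.
\newblock {\em Annals of Mathematics}, 49:214--224, 1948.

\bibitem{Tibshirani/etal:2019}
Ryan~J. Tibshirani, Rina~Foygel Barber, Emmanuel~J. Cand\`es, and Aaditya Ramdas.
\newblock Conformal prediction under covariate shift.
\newblock {\em Advances in Neural Information Processing Systems}, 32, 2019.

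\bibitem{Turner/etal:2024}
Rosanne~J. Turner, Alexander Ly, and Peter~D. Gr\"unwald.
\newblock Generic e-variables for exact sequential $k$-sample tests that allow for optional stopping.
\newblock {\em Journal of Statistical Planning and Inference}, 230:106116, 2024.

\bibitem{Vovk:2021}
Vladimir Vovk.
\newblock Testing randomness online.
\newblock {\em Statistical Science}, 36:595--611, 2021.

\bibitem{book}
Vladimir Vovk, Alex Gammerman, and Glenn Shafer.
\newblock {\em Algorithmic Learning in a Random World}.
\newblock Springer, Cham, second edition, 2022.

\bibitem{VNG:2003}
Vladimir Vovk, Ilia Nouretdinov, and Alex Gammerman.
\newblock Testing exchangeability on-line.
\newblock In {\em Proceedings of the Twentieth International Conference on Machine Learning},
  pages 768--775, 2003.

\bibitem{VNG:e-testing}
Vladimir Vovk, Ilia Nouretdinov, and Alex Gammerman.
\newblock Conformal e-testing.
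\newblock arXiv:2006.02329, 2020; revised 2024.

\bibitem{VNG:CUSUM}
Vladimir Vovk, Ilia Nouretdinov, and Alex Gammerman.
\newblock Validity and efficiency of the conformal {CUSUM} procedure.
\newblock arXiv:2412.03464, 2024.
\end{thebibliography}
\end{document}
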